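# THE NUMBER OF CUTS NEEDED TO IMPROVE ON THE GREEDY RATIO IN SET COVERING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The linear relaxation of a set covering problem with $m$ rows bounds the optimum to within a factor $1+\ln m$. We determine the worst-case factor that can be certified with $2^k$ cuts or branch-and-bound leaves: it is $\ln(m/k)$, up to an additive $O(\ln\ln m)$. Balas's cutting planes from conditional bounds attain this factor when the bound to be proved serves as their cutoff. No branch-and-cut proof does better, even with arbitrary integer disjunctions, split cuts and the objective cutoff. Thus certifying the factor $(1-\varepsilon)\ln m$ takes size $\exp(m^{\varepsilon\pm o(1)})$ in both systems. The lower bound needs no complexity assumption. It holds for unit-cost problems whose number of columns is quasi-polynomial in $m$.

## 1. Introduction

Let $A$ be an $m\times n$ matrix of 0's and 1's with no zero row, and let $c$ be a vector of positive integers. The set covering problem is

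$$(SC)\qquad z^*=\min\{cx\mid Ax\ge \mathbf 1,\ x\in\{0,1\}^n\}.$$

We write $N_i$ for the support of row $i$, $M_j$ for that of column $j$, and $z_{LP}$ for the value of the linear relaxation. The greedy heuristic shows that $z^*\le(1+\ln m)z_{LP}$ [5]. Balas [2] proposed to narrow the gap between the upper and lower bounds by cuts derived from conditional bounds. We ask how many cuts are needed to narrow it by a given amount, and whether stronger cuts or general branching can do with fewer.

For algorithms, the corresponding question has a conditional answer. The ratio $(1-\varepsilon)\ln m$ is hard to achieve [12]. It can be reached in time about $\exp(m^\varepsilon)$ [8], and this is essentially best under the Exponential Time Hypothesis [7]. These results do not say whether short proofs exist. Unconditional gaps are known for lift-and-project hierarchies that ignore the objective function [1, 4], but those bounds fail once an objective cutoff is added [4]. The recent exponential bounds for approximate extended formulations [19] concern one relaxation serving all objectives. Lower bounds for cutting planes [16, 20] and for general branch-and-bound [10, 15] concern infeasibility or exact optimality. We know of no earlier result that excludes a constant approximation factor for polynomial-size branch-and-cut proofs in set covering.

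In section 2 we define the two proof systems and state the main theorem. Section 3 obtains its upper bound with Balas's cuts. The rest of the paper proves the matching lower bound for branch-and-cut, on problems with quasi-polynomially many columns. Section 4 splits a proof into many monotone circuits, one for each group of columns. Sections 5 and 6 develop two analytic tools. In section 7 they are used to show that small monotone circuits cannot separate random strings from partly erased strings with bounded independence. Section 8 constructs the hard problems.

Throughout, $C$ denotes a sufficiently large absolute constant, not always the same one.

## 2. Proofs of Lower Bounds

Let $z$ be an integer. The inequality $z^*\ge z$ says that

$$Ax\ge\mathbf 1,\qquad 0\le x\le\mathbf 1,\qquad cx\le z-1 \tag{1}$$

has no integer solution.

We first recall the cuts of [2]. Let $A$ include the cuts generated so far. Suppose that column sets $Q_1,\dots,Q_p$ and vectors $u,v\ge0$ satisfy

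$$(uA)_j+\sum_{l:\,j\in Q_l}v_l\le c_j\quad\text{for all }j,\qquad u\mathbf 1+v\mathbf 1\ge z. \tag{2}$$

Choose rows $h(l)$ meeting $Q_l$, and let $W=\bigcup_l(N_{h(l)}\setminus Q_l)$. A fractional cover that vanishes on $W$ has weight at least 1 on each $Q_l$, so by (2) it costs at least $z$. Hence every cover of cost below $z$ satisfies the *cut from a conditional bound* $\sum_{j\in W}x_j\ge1$. In [2] the cutoff $z$ is the value of the best known cover. Since we want only an approximation, we take it to be the bound to be proved.

A *CB proof* of $z$, of size $S$, consists of $S-1$ such cuts followed by a dual solution of value greater than $z-1$. An empty cut finishes a proof, since it makes the dual unbounded.

A *BC proof* of $z$ is a binary tree whose inner nodes branch on disjunctions $\pi x\le\pi_0\ \vee\ \pi x\ge\pi_0+1$, with arbitrary integer $\pi,\pi_0$. At every leaf, (1) together with the branching inequalities must have no real solution. The size is the number of leaves. This is the system called Stabbing Planes in [3].

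**Remark 2.1.** A cut is imposed in a BC proof by branching on it and refuting the side where it fails. This takes one leaf for a cut from a conditional bound or a Chvátal–Gomory cut, and two for a split cut. So BC proofs include branch-and-cut with all these cuts, of any rank and at any node.

For a problem (SC), let $z_k$ be the largest bound having a proof of size at most $2^k$. Let $\rho_{CB}(m,k)$ and $\rho_{BC}(m,k)$ be the suprema of $z^*/z_k$, in the two systems, over all problems with at most $m$ rows.

**Theorem 2.1.** For all integers $m\ge3$ and $1\le k\le m$,

$$\ln\frac mk-C\ln\ln m\ \le\ \rho_{BC}(m,k)\ \le\ \rho_{CB}(m,k)\ \le\ \ln\frac mk+C\ln\ln m .$$

The first inequality holds already for problems with unit costs and at most $\exp((\ln m)^C)$ columns.

**Corollary 2.1.1.** Fix $0<\varepsilon<1$. In either system, let $S$ be the least size that suffices to certify the factor $(1-\varepsilon)\ln m$ for every problem with at most $m$ rows. Then, for large $m$,
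$$m^\varepsilon(\ln m)^{-C}\le\ln S\le m^\varepsilon(\ln m)^C.$$

The middle inequality of Theorem 2.1 is Remark 2.1. The other two are proved in sections 3 and 8.

## 3. Generating the Cuts

As in the algorithm of [8], we cover most rows greedily and treat the rest exactly.

**Theorem 3.1.** For every problem (SC) and $1\le k\le m$, some bound $z\ge z^*/(\ln(m/k)+2)$ has a CB proof with at most $k^k$ cuts.

*Proof.* Run the greedy heuristic until the set $R$ of uncovered rows has at most $k$ elements. A step that reduces the number of uncovered rows from $m'$ to $m''$ costs at most $z_{LP}(m'-m'')/m'$. So the last step costs at most $z_{LP}$, and the others together cost at most $z_{LP}\ln(m/k)$. If $z_R$ is the least cost of covering $R$, then
$$z^*\le(\ln(m/k)+2)\max\{z_{LP},z_R\}.$$
The bound $\lceil z_{LP}\rceil$ needs no cuts. It remains to prove $z=z_R$ when $R\ne\emptyset$.

Consider lists $T_1,\dots,T_p$ of disjoint nonempty subsets of $R$. Put $R_l=R\setminus(T_1\cup\dots\cup T_l)$ and $Q_l=\{j\mid M_j\cap R_{l-1}=T_l\}$, and admit only lists with every $Q_l\ne\emptyset$. The sets $Q_l$ are disjoint. Let $W$ be a set of columns such that each $W\cup Q_l$ contains the support of a current row. We claim that a row supported in $W$ can be obtained with at most $f(|R_p|)$ cuts, where $f(i)$ is the number of partitions of an $i$-element set.

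Suppose first that $R_p=\emptyset$. One column from each $Q_l$ covers $R$, so (2) holds with $u=0$ and $v_l=\min_{j\in Q_l}c_j$. Either one of the given rows already lies in $W$, or these rows yield a cut supported in $W$.

Otherwise choose $i\in R_p$, and split $N_i$ into classes $Q^1,\dots,Q^h$ according to the trace $M_j\cap R_p$. Suppose we have a row supported in $W\cup Q^1\cup\dots\cup Q^t$, as we do for $t=h$. Append the trace of $Q^t$ to the list, and apply the claim inductively with $W\cup Q^1\cup\dots\cup Q^{t-1}$ in place of $W$. This lowers $t$ by one. We reach $t=0$ after at most $\sum_{i\in T\subseteq R_p}f(|R_p\setminus T|)=f(|R_p|)$ cuts.

The empty list and $W=\emptyset$ give the empty cut after at most $f(k)\le k^k$ cuts. Q.E.D.

The last inequality of Theorem 2.1 follows on replacing $k$ by $\lfloor k/(2\log_2m)\rfloor$. If this number is zero, use $z_{LP}$.

## 4. Splitting a Proof Among Groups of Columns

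A *circuit* of size $s$ on a finite set is a sequence $F_1,\dots,F_s$ of real functions on that set. It computes $F_s$. Each $F_v$ is a constant, an input, or has two predecessors $u,u'<v$ such that

$$F_u(y)\le F_u(y')\ \text{ and }\ F_{u'}(y)\le F_{u'}(y')\quad\Longrightarrow\quad F_v(y)\le F_v(y'). \tag{3}$$

These are Pudlák's monotone real circuits [20]. The next theorem extends the interpolation theorem of Gläser and Pfetsch [15] from two groups to any number. The binary search in the smaller subtree is their idea, and the use of right hand sides as inputs follows [16].

**Theorem 4.1.** Let $Gx\ge h$ be an integer system in $n\ge2$ variables that contains $0\le x\le\mathbf 1$ and is refuted by a tree with $S$ leaves. Partition the variables into groups $x^1,\dots,x^q$, with corresponding submatrices $G^j$. Then there are nondecreasing 0-1 valued functions $R^1,\dots,R^q$ of an integer right hand side $b$ such that:

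(i) $R^j(b)=0$ if $G^jx^j\ge b$ has a 0-1 solution;

(ii) if $b^1+\dots+b^q\ge h$, then $R^j(b^j)=1$ for some $j$;

(iii) on any finite set, $R^j$ has a circuit of size $(nS)^{C\ln n}$ whose inputs are the coordinates of $b$.

*Proof.* By Dadush and Tiwari [9, Theorem 1.1], we may multiply the size of the tree by $O(n)$ and assume that all branching coefficients are at most $(10n^2)^{(n+2)^2}$ in absolute value. So $\|\pi\|_1<H=2^\ell$ at every node, with $\ell=O(n^2\ln n)$. We construct the functions for the system of each node, starting from the leaves.

At a leaf, take Farkas multipliers $\lambda\ge0$ with $\lambda G=0$, $\lambda h>0$ and at most $n+1$ nonzero entries. Let $R^j(b)=1$ if and only if $\lambda b>0$. Then (i) and (ii) hold, and the circuit has size $O(n)$.

At an inner node, let child 0 be the one with fewer leaves. Say it adds the row $\pi x\ge h_0$, so that child 1 adds $-\pi x\ge1-h_0$. Let $R_0^j,R_1^j$ be the functions of the children. Let $\beta^j(b)$ be the least $\beta\in\{1-H,\dots,H\}$ with $R_0^j(b,\beta)=1$ or $\beta=H$. Define $R^j(b)=1$ if and only if
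$$\beta^j(b)=1-H\quad\text{or}\quad R^j_1(b,1-\beta^j(b))=1.$$
This function is nondecreasing. A 0-1 solution of $G^jx^j\ge b$ satisfies $-H<\pi^jx^j\le\beta^j(b)-1$, by (i) for child 0. Then (i) for child 1 gives $R^j(b)=0$.

Suppose (ii) fails. By (ii) for child 1, $\sum_j(1-\beta^j(b^j))\le-h_0$. By (ii) for child 0, some $j$ then has $R_0^j(b^j,\beta^j(b^j)-1)=1$. This contradicts the minimality of $\beta^j(b^j)$.

For (iii), we compute $g=H-\beta^j\in[0,2H)$ by binary search. Start with $g_0=0$, and for $i=0,\dots,\ell$ put
$$g_{i+1}=g_i+2^{\ell-i}R_0^j(b,H-g_i-2^{\ell-i}).$$
To carry out a step, replace each member $F$ of the circuit for $R^j_0$ by
$$\Gamma g_i(b)+F(b,H-g_i(b)-2^{\ell-i}),$$
with $\Gamma$ large. The new members compare two arguments first by $g_i$ and then by $F$, so they satisfy (3). A former input is nondecreasing in $g_i$ and a coordinate of $b$. Since $g_i$ is a multiple of $2^{\ell-i+1}$, the function $g_{i+1}$ is nondecreasing in the new output.

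The sizes therefore satisfy $s\le s_1+5(\ell+1)s_0$. Choose $\alpha=O(\ln n)$ with $2^\alpha-1\ge5(\ell+1)$. For $S_0\le S_1$ we have $(S_0+S_1)^\alpha\ge S_1^\alpha+(2^\alpha-1)S_0^\alpha$. So a subtree with $S'$ leaves gives size $O(n)S'^\alpha$. Q.E.D.

## 5. Erasures and Sums of Squares

In sections 5 to 7, $x$ is a point of the cube $\{-1,1\}^d$. Let $X$ be uniform on the cube, and give its coordinates independent clocks, uniform on $[0,1]$. Let $Y_t$ be $X$ with the coordinates whose clock is at most $t$ *erased*, that is, replaced by 0. Let $\mu_t$ be the law of $Y_t$.

A function *at level* $t$ is a function of $Y_t$, with norms taken in $\mu_t$. For $h$ at level $s\le t$, put $E_th=\mathbb E[h(Y_s)\mid Y_t]$. For $g$ on the cube, $E_tg$ is the multilinear extension of $g$.

A function has *degree* at most $D$ if, for each set of erased coordinates, it is a polynomial of degree at most $D$ in the remaining signs. Let $\Sigma_D$ be the cone of sums of squares of such functions. The operators $E_t$ do not increase degrees or norms, and they preserve $\Sigma_D$.

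We use two known inequalities. The first is Bonami's (see [18]):

$$\sum_T\rho^{|T|}\hat g(T)^2\le\|g\|_{1+\rho}^2\qquad(0\le\rho\le1). \tag{4}$$

For the second, let $T_\rho$ multiply the Fourier coefficient of each set $T$ by $\rho^{|T|}$. Let $v$ take values in a Hilbert space and have no coefficients of degree below $D$. The heat smoothing theorem of Mendel and Naor [17] (see [11, Theorem 6]) gives

$$\|T_\rho v\|_{4/3}\le C\exp\big(-D(1-\rho)^C/C\big)\,\|v\|_{4/3}\qquad(1/2\le\rho<1). \tag{5}$$

For a set $J$ of coordinates, expand $u=\sum_{T\subseteq J}x^Tu_T$, where $u_T$ depends only on the coordinates outside $J$. Let $J$ contain each coordinate independently with probability $p$. Define $\mathcal Au=(u_T)_{T\subseteq J,\,|T|\le j}$, a vector-valued function of $J$ and of the signs outside $J$.

**Theorem 5.1.** Let $0<p\le1/2$, $j\ge0$ and $W\ge1$. For every Hilbert space valued $u$ on the cube, there is a polynomial $P$ of degree at most $C(j+W)p^{-C}$ with $\|\mathcal A(u-P)\|_4\le e^{-W}\|u\|_4$.

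*Proof.* Let $\rho^4=1-p/2$. For vectors $a,b$ and a uniform sign $x$,
$$\mathbb E|a+\rho bx|^4=|a|^4+\rho^2\big(2|a|^2|b|^2+4\langle a,b\rangle^2\big)+\rho^4|b|^4 .$$
Comparing terms, we get
$$(1-p)\,\mathbb E|a+bx|^4+p\big(|a|^2+|b|^2/2\big)^2\le\mathbb E|a+\rho bx|^4.$$
Apply this to one coordinate at a time; the intermediate functions are again Hilbert space valued. It follows that, for every $f$,
$$\mathbb E\Big(\sum_{T\subseteq J}2^{-|T|}|f_T|^2\Big)^2\le\|T_\rho f\|_4^4,\qquad\text{so}\qquad\|\mathcal Af\|_4\le2^{j/2}\|T_\rho f\|_4 .$$
By (5) and duality, $T_\rho u$ is within $C\exp(-D(1-\rho)^C/C)\|u\|_4$, in $L^4$, of a polynomial of degree below $D$. Write this polynomial as $T_\rho P$ and take $f=u-P$. Q.E.D.

The next theorem says that a few erasures bring any nonnegative function very close to a sum of squares of low degree. Approximation theorems for sign-flipping noise play a similar part in the work of Pelleriti and Pokutta [19], which builds on that of Kothari and Lin. We need erasures because they never produce a wrong sign.

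**Theorem 5.2.** Let $0\le s<t\le1/2$, $\gamma=t-s$, $W\ge1$ and $D\ge CW(\ln(2W)/\gamma)^C$. For every $h\ge0$ at level $s$, the $L^2$ distance from $E_th$ to $\Sigma_D$ is at most $e^{-W}\|h\|_2$.

*Proof.* For $s\le s'\le t$, let $\epsilon(s')$ be the supremum of this distance over all $h\ge0$ at level $s'$ with $\|h\|_2\le1$. It is nondecreasing in $s'$ and at most 1. Choose the integer $L$ with $W\le2^L<2W$, and put
$$p_0=\gamma2^{-L}/8,\qquad p_l=2^lp_0,\qquad K=160(L+1)/p_0 .$$

Take $h\ge0$ at a level $s'\le s+\gamma/2$, with $\|h\|_2\le1$, and let $f=\sqrt h$. In stages $l=0,\dots,L$, erase each remaining coordinate with probability $p_l$. Let $J_l$ be the set erased in stage $l$. Say that a set $T$ *fails at* $l$ if $l$ is the first index with $|T\cap J_l|>(l+1)Kp_l$.

After stage $l$, expand $f=\sum x^Tf_T$ over $T\subseteq J_0\cup\dots\cup J_l$. The average of $h$ over the signs in $J_0\cup\dots\cup J_l$ is $\sum f_T^2$. Let $h_l$ be the conditional expectation, given the current string, of the part of this sum where $T$ fails at $l$. Define $h_*$ in the same way after stage $L$, from the sets that never fail. By Parseval's identity,
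$$E_th=E_th_0+\dots+E_th_L+E_th_*.$$
We estimate the three kinds of terms.

*The term $h_0$.* Let $m_i$ be the conditional expectation of $f^i$ after stage 0. The empty set does not fail, so $h_0\le m_2-m_1^2$. Hölder's inequality gives $m_1^2\ge m_2^3/m_4$. With $\xi=m_2^2/m_4\in[0,1]$, we obtain
$$h_0^2\le\xi(1-\xi)^2m_4\le\tfrac4{27}m_4 .$$
Hence $\|h_0\|_2\le0.39$.

*The terms $h_l$, $l\ge1$.* Fix $T$, and condition on the number of its elements that remain before stage $l-1$. If this number is at least $(l+\frac12)K$, then $T$ is unlikely to pass stage $l-1$. If it is smaller, then $T$ is unlikely to exceed the threshold in stage $l$. In both cases, by Chernoff's bounds, $T$ fails at $l$ with probability at most
$$\exp\big(-Kp_l/(16(l+1))\big)\le\exp(-10\cdot2^l)=:a_l .$$
Now $h_l=|\mathcal Kf|^2$, where the linear map $\mathcal K$ lists the failing $f_T$ for all erasure histories, weighted by the square roots of their conditional probabilities. This map has norm at most 1 on $L^\infty$. By Parseval's identity it has norm at most $a_l^{1/2}$ on $L^2$. By the Riesz–Thorin theorem it has norm at most $a_l^{1/4}$ on $L^4$. Thus $\|h_l\|_2\le\exp(-5\cdot2^l)$.

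*The term $h_*$.* Condition on all erasures before stage $L$. Let $u$ be the vector of those $f_T$ for which $T$ has not yet failed. Then $h_*$ is a conditional expectation of $|\mathcal Au|^2$, with $p=\gamma/8$ and $j=(L+1)Kp=O(W\ln^2(2W))$. By Jensen's inequality, $\mathbb E|\mathcal Au|^4\le\mathbb E|u|^4\le1$. Apply Theorem 5.1 for each history, with accuracy $e^{-W}/12$, and replace $|\mathcal Au|^2$ by $|\mathcal AP|^2$. This shows that $h_*$ is within $\eta=e^{-W}/4$ of $\Sigma_D$.

Put $\epsilon_i=\epsilon(s+ip_0)$ and $I=2^{L+2}$. Stage $l$ raises the level by at most $p_l$, and each $h_l$ is nonnegative. So for $i<I$,
$$\epsilon_i\le0.39\,\epsilon_{i+1}+\sum_{l=1}^L\exp(-5\cdot2^l)\,\epsilon_{i+2^{l+1}}+\eta .$$
The bound $\epsilon_i\le2\eta+2^{i-I}$ is trivial for $i\ge I$. It follows for all $i$ by backward induction, because $0.78+\sum_{l\ge1}(4e^{-5})^{2^l}<1$. Hence $\epsilon_0\le e^{-W}$. Q.E.D.

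## 6. A Removal Theorem

Fix $0<t\le1/2$. Let $\kappa$ be the law of $(X,Y_t)$, and call the pairs in its support *compatible*. We show that a rare comparison between compatible strings can be eliminated by deleting few strings. Friedgut and Regev [13] proved removal theorems of this kind for product graphs, with tower-type bounds. Our argument is a discrete form of the convexity of entropy along entropic interpolations (see [6]). We write $KL$ for relative entropy.

**Theorem 6.1.** For every probability measure on compatible pairs, with marginals $\alpha$ and $\beta$, there is another one, $\pi$, with the same marginals and
$$KL(\pi\|\kappa)\le\frac{16}t\big(KL(\alpha\|\mu_0)+KL(\beta\|\mu_t)\big).$$

*Proof.* By mixing with $\kappa$ and passing to a limit, we may assume that the given measure charges every compatible pair. The measure $\pi$ that minimizes $KL(\pi\|\kappa)$ for the given marginals then has the form $f(x)g(y)\kappa(x,y)$.

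Write $Y=Y_t$, and insert $M=Y_{t/2}$ with its usual conditional law given $(X,Y)$. Then $X,M,Y$ is a Markov chain under both $\pi$ and $\kappa$. Let $\Delta_X,\Delta_{XM},\dots$ be the relative entropies of the corresponding marginals, and let $\Delta=\Delta_{XY}=\Delta_{XMY}$. The Markov property gives

$$\Delta=\Delta_{XM}+\Delta_{MY}-\Delta_M\le\Delta_{XM}+\Delta_{MY}. \tag{6}$$

Suppose a channel contracts relative entropy to a fixed reference law by a factor $\lambda$. Then so does its tensor power, for the product reference law. Indeed, apply the chain rule to the outputs, and use convexity to condition on the earlier inputs instead of the earlier outputs.

Given $Y$, the string $M$ reveals each missing sign of $X$ with probability $1/2$. Here $\lambda=1/2$, so $\Delta_{MY}\le\Delta_Y+\Delta/2$.

Given $X$, the string $M$ keeps each erasure of $Y$ with probability $1/2$. For Bernoulli laws put $\varphi(a)=\frac12KL(a\|t)-KL(\frac a2\|\frac t2)$. Then $\varphi(t)=\varphi'(t)=0$ and $\varphi''(a)=1/(2(1-a)(2-a))\ge1/4$. Since $KL(a\|t)\le(a-t)^2/(t(1-t))$, we get
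$$\varphi(a)\ge(a-t)^2/8\ge(t/16)\,KL(a\|t).$$
So $\Delta_{XM}\le\Delta_X+(\frac12-\frac t{16})\Delta$. Substituting both bounds in (6) proves the theorem. Q.E.D.

Let $F$ be a real function on the cube and $0<b\le1$. Cutting at the quantiles of $F$ partitions the real line into at most $3/b$ intervals. Each is either a single point, or a *light* interval $I$, with $\mu_0\{F\in I\}\le b$. We call this a $b$-partition for $F$. We identify sets with their indicator functions. By (4), disjoint subsets $Z_i$ of the cube, each of measure at most $b$, satisfy

$$\sum_i\|E_tZ_i\|_2^2\le\sum_i\mu_0(Z_i)^{2/(2-t)}\le b^{t/2}. \tag{7}$$

**Theorem 6.2.** Let $F$ and $G$ be real functions at levels $0$ and $t$, with $\kappa\{F(x)>G(y)\}\le\tau$, where $0<\tau\le1$. Then there are sets $Z$ and $B$ with $\mu_0(Z)+\mu_t(B)\le4\tau^{t^3/8192}$, such that every compatible pair with $F(x)>G(y)$ has $x\in Z$ or $y\in B$.

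*Proof.* Call a set $R$ of compatible pairs *closed* if it carries every measure on compatible pairs that has the same marginals as some measure on $R$. Let $\eta$ be the least total measure of strings whose deletion eliminates $R$. By the max-flow min-cut theorem, $R$ carries a measure of mass $\eta$ with marginals at most $\mu_0$ and $\mu_t$. Normalize it and apply Theorem 6.1. If $R$ is closed, then $\pi(R)=1$, so $\kappa(R)\ge\exp(-KL(\pi\|\kappa))\ge\eta^{32/t}$. Thus a closed set can be eliminated at cost $\kappa(R)^a$, where $a=t/32$.

Take a $b$-partition for $F$ with $b=\tau^{a/2}$. Let $i(x)$ and $i(y)$ be the indices of the intervals containing $F(x)$ and $G(y)$. For each $i$, the compatible pairs with $i(x)>i\ge i(y)$ form a closed set of measure at most $\tau$. Eliminate all these sets, at total cost at most $3\tau^{a/2}$. Every surviving compatible pair now has $i(x)\le i(y)$.

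It remains to eliminate the set $R$ of surviving compatible pairs for which $i(x)=i(y)$ is a light index. This set is closed. Indeed, a measure with the same marginals as one on $R$ has $i(x)\le i(y)$ everywhere and equality on average. By (7),
$$\kappa(R)\le\mathbb E\max_{i\text{ light}}E_t\{x\mid i(x)=i\}\le b^{t/4}.$$
So $R$ costs at most $b^{ta/4}=\tau^{t^3/8192}$. Q.E.D.

## 7. Circuits and Bounded Independence

A law $\nu$ on the cube is *$r$-wise uniform* if any $r$ coordinates are uniformly distributed. Let $\nu_\delta$ be the law obtained from $\nu$ by erasing each coordinate independently with probability $\delta$. In this section the inputs of a circuit are the indicators of $y_i\ne1$ and of $y_i\ne-1$. An erasure sets both to 1.

**Theorem 7.1.** Let $\nu$ be $r$-wise uniform, $r\ge3$ and $0<\delta\le1/2$. If $F:\{-1,0,1\}^d\to\{0,1\}$ has a circuit of size $s$, then
$$\mu_0\{F=1\}\le\nu_\delta\{F=1\}+Cs\exp\big(-r(\delta/\ln r)^C\big).$$

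The proof gives each string $y$ from $\nu_\delta$ an approximate measure on the cube, which imitates the law of a random completion of $y$. As in [19], this measure is a truncated kernel. We show that it gives tiny weight to the points at which a member of the circuit exceeds its value at $y$. This weight may double at each member. We restore it by deleting a few points of the cube, member by member, as in [14].

*Proof.* Put $w=r(\delta/\ln r)^{C_1}$, and
$$a=\delta^3/2^{16},\quad\sigma=(a/64)^2,\quad t=\delta-\sigma\delta/2,\quad W=40w/\delta,$$
$$\tau=e^{-w},\quad\theta=\tau^{1+a/8},\quad b=e^{-10w/\delta},\quad\zeta=e^{-W/2}.$$
We may assume $aw\ge64$, since otherwise the theorem is trivial. Note that $\zeta\le\theta^2$. For a large constant $C_1$, the degree $D=\lfloor r/4\rfloor$ suffices in Theorem 5.2 for all gaps of at least $\sigma\delta/2$. It also suffices in Theorem 5.1 for $p=\delta/2$ and $j=0$.

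For $h$ at a level at most $\delta$, let $\Phi h$ be the orthogonal projection of $E_\delta h$, in $L^2(\mu_\delta)$, onto the functions of degree at most $2D$. Such functions have the same mean and the same $L^2$ norm under $\nu_\delta$ as under $\mu_\delta$. Below, $y$ is drawn from $\nu_\delta$.

*Step 1: positivity.* Let $0\le h\le2$ be at level $0$ or $t$. The projection fixes $\Sigma_D$. So by Theorem 5.2, the negative part of $\Phi h$ has norm at most $2e^{-W}$ in $L^2(\nu_\delta)$. Hence, except with probability $O(e^{-W})$,

$$\Phi h(y)\ge-\zeta. \tag{8}$$

*Step 2: squares.* Let $0\le g\le1$ on the cube. We claim that, except with probability $O(e^{-W})$,

$$\Phi g(y)\le4\theta\quad\Longrightarrow\quad\Phi\big((E_tg)^2\big)(y)\le40\,\theta^{2-a/32}. \tag{9}$$

Theorem 5.1 gives a multilinear $P$ of degree at most $D$ with $\|E_{\delta/2}g-P\|_4\le e^{-W}$. The same bound then holds at levels $t$ and $\delta$. Regard $P^2$ as a function at level $t$. Both $\Phi g-P$ and $\Phi((E_tg)^2)-E_\delta(P^2)$ have norm at most $3e^{-W}$ in $L^2(\nu_\delta)$.

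Generate $Y_t$ and $Y_{\delta/2}$ by their usual conditional law given $Y_\delta=y$. Functions of $Y_{\delta/2}$ of degree at most $2D$ keep their $L^2$ norms when $y$ is drawn from $\nu_\delta$. Let $\tilde P$ be $P$ at level $\delta/2$, clipped to $[0,1]$. Theorem 5.2, applied to $g$ and $1-g$, shows that $P-\tilde P$ has norm at most $4e^{-W}$ in this experiment.

So, except with probability $O(e^{-W})$, the two differences above are at most $\zeta$ in absolute value at $y$, and the conditional $L^2$ norm of $P-\tilde P$ given $y$ is at most $\zeta$. Fix such a $y$ with $\Phi g(y)\le4\theta$. Conditionally on $y$, we then have $\mathbb E\tilde P\le5\theta$.

On the coordinates erased in $y$, the entries of $Y_{\delta/2}$ are independent, and each is a function of two uniform bits. The string $Y_t$ is obtained by revealing each of these entries with probability $\sigma$. A Fourier character on $i$ of the bits survives with probability at most $\sigma^{i/2}$. So (4), with $\rho=\sqrt\sigma$, gives conditionally on $y$
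$$\|P(Y_t)\|_2\le\|E_t\tilde P\|_2+\zeta\le(5\theta)^{1/(1+\sqrt\sigma)}+\zeta\le6\,\theta^{1-a/64}.$$
The square of the left side is $E_\delta(P^2)(y)$. This proves (9).

*Step 3: deletions.* Let $F_1,\dots,F_s$ be the circuit, let $c_0$ be below all its values, and let $\Omega_0$ be the cube. Given $\Omega_{v-1}$, define
$$A_v(c)=\{x\in\Omega_{v-1}\mid F_v(x)>c\}\qquad(c\ge c_0).$$
At level $t$, let $G$ be the least $c\ge c_0$ with $E_tA_v(c)\le\tau$. Apply Theorem 6.2 to $G$ and to the function equal to $F_v$ on $\Omega_{v-1}$ and to $c_0$ elsewhere. We obtain sets $Z_v,B_v$ of total measure at most $4\tau^a$. Put $\Omega_v=\Omega_{v-1}\setminus Z_v$. For every $A=A_v(c)$,

$$E_t(A\cap\Omega_v)\le\tau B_v+(E_tA)^2/\tau . \tag{10}$$

Indeed, where $E_tA>\tau$, the last term suffices. Elsewhere $c\ge G$, so the left side is at most $\tau$ and vanishes outside $B_v$.

Take a $b$-partition for $F_v$. Its intervals divide $\Omega_{v-1}$ into classes. Let $\mathcal S_v$ consist of the empty set and the unions of all classes from some index on. These are $O(1/b)$ sets of the form $A_v(c)$. For each $c$, fix members $A_v^-(c)\subseteq A_v(c)\subseteq A_v^+(c)$ of $\mathcal S_v$ that are equal or differ by one light class.

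Call $y$ *good* if the following hold for every $v$.

(a) $\Phi B_v(y)\le\tau^{a/4}$.

(b) $\Phi Z(y)\le\theta$ for every light class $Z$.

(c) For every $A\in\mathcal S_v$, (9) holds for $g=A$, and (8) holds for $\tau$ times the slack in (10).

(d) For every $A\in\mathcal S_v$, (8) holds for those of the following functions that are nonnegative: $F_v-A$, if $F_v$ is an input; and $(A'\cap\Omega_u)+(A''\cap\Omega_{u'})-A$, with $A'\in\mathcal S_u$ and $A''\in\mathcal S_{u'}$, if $u,u'$ are the predecessors of $v$.

By Chebyshev's inequality, (a) fails with probability at most $4\tau^{a/2}$. By (7) at level $\delta$, (b) fails with probability at most $b^{\delta/2}/\theta^2\le\tau$. Conditions (c) and (d) fail with probability $O(b^{-3}e^{-W})=O(\tau)$. So $y$ is good except with probability $O(s\tau^{a/2})$.

*Step 4: induction.* Fix a good $y$, and write $A_v^\pm$ for $A_v^\pm(F_v(y))$. We claim that for every $v$,

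$$\Phi(A_v^+\cap\Omega_v)(y)\le\theta. \tag{11}$$

First we show $\Phi A_v^-(y)\le2\theta+\zeta$. This is clear if $A_v^-$ is empty, as it is for a constant, or for an input with $F_v(y)=1$. Consider an input with $F_v(y)=0$. On the cube it equals $(1\pm x_i)/2$, so $\Phi F_v(y)=(1\pm y_i)/2=0$, and (d) applies. For any other member, (3) gives
$$A_v^-\subseteq(A_u^+\cap\Omega_u)\cup(A_{u'}^+\cap\Omega_{u'}),$$
and we use (d) and the induction hypothesis.

By (b), $\Phi A_v^+(y)\le4\theta$. Then (c) yields
$$\Phi(A_v^+\cap\Omega_v)(y)\le\tau^{1+a/4}+40\,\theta^{2-a/32}/\tau+\zeta/\tau\le42\,\tau^{a/16}\theta\le\theta,$$
which is (11).

Finally let $U=A_s^+(0)\cap\Omega_s$. By (11), $\Phi U(y)\le\theta$ for every good $y$ with $F(y)=0$. By Step 1, applied to $1-U$, the excess of $\Phi U$ over 1 has mean at most $2e^{-W}$. Therefore
$$\mu_0(U)=\mathbb E\,\Phi U(y)\le\nu_\delta\{F=1\}+O(s\tau^{a/2}).$$
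The set $U$ contains every point of $\Omega_s$ at which $F=1$, and the deleted points have measure at most $4s\tau^a$. Q.E.D.

## 8. The Hard Problems

We construct a problem with no cheap cover, whose columns form $q$ groups. Each string in a cube will divide the rows among the groups. Each group can cover its share cheaply when the string comes from a certain $r$-wise uniform law, which depends on the group. The rows are a two-level version of Feige's partition systems [12].

**Theorem 8.1.** Let $\Lambda$ be a sufficiently large integer, and let $q=2^\ell$ satisfy $\Lambda^{10}\le q<2\Lambda^{10}$. Let $N\ge3$ and $1\le B\le e^\Lambda$ be integers. There is a unit-cost problem with $NB$ rows and $n=Nq^{q^2+3}$ columns such that:

(i) $z^*\ge qN(\ln B-4\ln q-4)$;

(ii) the size $S$ of any BC proof of a bound $z>qN(1+1/\Lambda)$ satisfies
$$\ln S\ge N(\Lambda\ln N)^{-C}-(\Lambda\ln N)^C.$$

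*Proof.* Let $\mathbb F$ be the field with $q$ elements. Take $N$ *points* and $N$ *blocks*, and for each $k\in\mathbb F$ a bijection $\pi_k$ from points to blocks. The edges $(i,\pi_k(i))$ form a bipartite multigraph. Take also *shifts* $h^j_{ik}\in\mathbb F$, for all points $i$ and all $j,k\in\mathbb F$.

An *entry* is a tuple $(j,k,s,a)$ with $j,k,a\in\mathbb F$ and $s\in\mathbb F^q$. The coordinates of $s$ are indexed by $\mathbb F$. A *test* $\omega$ is a pair of maps $\omega_1:\mathbb F^q\to\mathbb F$ and $\omega_2:\mathbb F^q\times\mathbb F\to\mathbb F$. The entry *meets* the test if $\omega_1(s)=j$ and $\omega_2(s,a)=k$. The rows are the pairs $(i,\omega)$, where $i$ is a point and $\omega$ runs through a list of $B$ tests.

A column is given by a *type* $(j,\beta,u,v)$, where $\beta$ is a block and $j,u,v\in\mathbb F$, together with one vector $s\in\mathbb F^q$ for each $k$. It belongs to group $j$. For each $k$, it places the entry $(j,k,s,a)$ at the point $i=\pi_k^{-1}(\beta)$, where $s$ is its $k$-th vector and $a$ is determined by

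$$s_k=a+u+vk+h^j_{ik}. \tag{12}$$

It covers row $(i,\omega)$ if it places at $i$ an entry that meets $\omega$. Every entry is placed at every point by some column, so there are no zero rows.

*Step 1: choice of the data.* Let $r=\lfloor N/q^7\rfloor$. We require three properties.

(A) Any $f$ edges, $1\le f\le r$, touch more than $5f/6$ vertices.

Choose the $\pi_k$ at random. The expected number of sets of $p\le r$ vertices that span at least $6p/5$ edges is at most
$$(2eN/p)^p(eqp/N)^{6p/5}\le(19q^{-1/5})^p.$$
The sum over $p\ge1$ is less than 1.

(B) Fix any vectors $s(i)$, any elements $a^j(i)$, and any set of at most $\Lambda qN$ types. Then fewer than $q^{3/2}N$ triples $(i,j,k)$ satisfy (12) with $s=s(i)$, $a=a^j(i)$ and some type $(j,\pi_k(i),u,v)$ from the set.

There are at most $q^{4\Lambda qN}$ such choices. For random shifts the triples succeed independently, and the expected number of successes is at most $\Lambda qN$. So a given choice violates (B) with probability at most $\exp(-q^{3/2}N)$. A union bound applies.

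(C) Let $E$ be a set of at most $\Lambda q^2$ entries. If a uniformly random test meets none of them with probability at least $q^4/B$, then some test in the list meets none of them.

There are fewer than $\exp(q^4)$ sets $E$. A random list fails for a given one with probability at most $\exp(-q^4)$.

*Step 2: proof of (i).* Consider a cover. We may assume that it has at most $\Lambda qN$ columns. Let $E_i$ be the set of entries it places at $i$. Let $p_{jsa}$ be the fraction of values $k$ with $(j,k,s,a)\in E_i$. Call $j$ *heavy* for $s$ at $i$ if $p_{jsa}>\Lambda^{-2}$ for some $a$. Call $i$ *bad* if more than $q/\Lambda^2$ groups are heavy there for a single $s$.

Use these $s$ and $a$ in (B), with the types that occur in the cover. Each bad point contributes more than $q^2/\Lambda^4$ triples. So there are at most $N\Lambda^4/\sqrt q\le N/\Lambda$ bad points.

Let $i$ be a point that is not bad, and suppose $p=|E_i|/q^2\le\Lambda$. Write $p=\sum_sp_s$, according to the vector $s$ in the entry. Let $P_s$ be the probability that a random test meets no entry of $E_i$ with vector $s$. These events are independent for different $s$. If $p_s\le1/\Lambda$, then
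$$P_s\ge1-p_s\ge\exp(-(1+1/\Lambda)p_s).$$
There are at most $\Lambda^2$ other vectors $s$. For each of them, discard the heavy groups and use convexity to get
$$P_s=\frac1q\sum_j\prod_a(1-p_{jsa})\ge\exp\big(-2\Lambda^{-2}-(1+1/\Lambda)p_s\big).$$
Hence $\prod_sP_s\ge e^{-p-3}$. All rows at $i$ are covered, so (C) gives $p\ge\ln B-4\ln q-3$. This inequality also holds when $p>\Lambda$.

Each column places $q$ entries. Summing over the points that are not bad, and using $\ln B\le\Lambda$, proves (i).

*Step 3: bounded independence.* Write $(s(1),\dots,s(N))$ in binary, as a point of the cube of dimension $d=Nq\ell$. Let $\nu^j$ be the law of the string
$$s(i)_k=a_i+u_\beta+v_\beta k+h^j_{ik},\qquad\beta=\pi_k(i),$$
where all $a_i,u_\beta,v_\beta$ are independent and uniform in $\mathbb F$.

Suppose a nonzero linear form $\sum\lambda_{ik}s(i)_k$ is constant. Then $\sum\lambda_{ik}=0$ at each point, and $\sum\lambda_{ik}=\sum k\lambda_{ik}=0$ at each block. So its support has at least two edges at each point it touches, and at least three at each block it touches. A support of $f$ edges thus touches at most $5f/6$ vertices, and (A) gives $f>r$. Therefore $\nu^j$ is $r$-wise uniform. We may assume $r\ge3$, since otherwise (ii) is trivial.

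*Step 4: proof of (ii).* Apply Theorem 4.1 to the system (1) and the $q$ groups. For a partly erased string $y$, define the right hand side $b^j(y)$ as follows.

- In row $(i,\omega)$ it is 1 if some $s$ compatible with the $i$-th part of $y$ has $\omega_1(s)=j$, and 0 otherwise.
- In the row $-cx\ge1-z$ it is $-\lfloor N(1+1/\Lambda)\rfloor$.
- In a bound on a variable it is the original right hand side if the variable is in group $j$, and 0 otherwise.

Put $F^j(y)=R^j(b^j(y))$. Each nonconstant coordinate of $b^j(y)$ is a disjunction of at most $q^q$ conjunctions of $q\ell$ inputs of section 7. So $F^j$ has a circuit of size at most $(nS)^{C\ln n}$.

If $y$ has no erasures, then $\sum_jb^j(y)$ is at least the right hand side of (1). By Theorem 4.1(ii),

$$\sum_j\mu_0\{F^j=1\}\ge1. \tag{13}$$

Now let $\delta=q^{-5}$, and draw $y$ from $\nu^j_\delta$. For each block $\beta$, take the column of type $(j,\beta,u_\beta,v_\beta)$ with vectors $s(\pi_k^{-1}(\beta))$. These $N$ columns place $(j,k,s(i),a_i)$ at every point $i$, for every $k$. They therefore cover all rows $(i,\omega)$ with $\omega_1(s(i))=j$.

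Each further vector $s$ compatible with $y$ at $i$ is served by $q$ more columns of group $j$, placing $(j,k,s,0)$ for all $k$. The expected number of additional columns is at most
$$qN\big((1+\delta)^{q\ell}-1\big)\le N/q^2 .$$
This number exceeds $N/\Lambda$ with probability at most $\Lambda/q^2$. By Theorem 4.1(i), $\nu^j_\delta\{F^j=1\}\le\Lambda/q^2$.

Theorem 7.1 and (13) now give
$$1\le\Lambda/q+Cq\,(nS)^{C\ln n}\exp\big(-r(\delta/\ln r)^C\big).$$
Since $q<2\Lambda^{10}$ and $\ln n\le\ln N+\Lambda^{21}$, this implies (ii). Q.E.D.

*Proof of Theorem 2.1.* Only the first inequality remains. By enlarging $C$, we may assume that $m$ is large. Let $C_2$ be the constant of Theorem 8.1, taken to be an integer. Put $\Lambda=\lceil\ln m\rceil$ and $N=k\Lambda^{4C_2+1}$. If $N>m$, then $\ln(m/k)=O(\ln\ln m)$ and there is nothing to prove.

Otherwise take $B=\lfloor m/N\rfloor$. The problem of Theorem 8.1 has at most $m$ rows and at most $\exp((\ln m)^C)$ columns. By (ii), a proof of any bound above $qN(1+1/\Lambda)$ has
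$$\ln S\ge k\Lambda^{2C_2+1}-\Lambda^{2C_2}>k.$$
So $z_k\le qN(1+1/\Lambda)$, and (i) gives
$$\frac{z^*}{z_k}\ge\frac{\ln B-4\ln q-4}{1+1/\Lambda}\ge\ln\frac mk-C\ln\ln m .$$
Q.E.D.

Keeping $\Lambda$ fixed, with $B=\lfloor e^\Lambda\rfloor$, and letting $N$ grow, we obtain hard problems that are sparse.

**Corollary 8.1.1.** For every constant $\rho\ge1$ there is an infinite family of unit-cost problems, with row and column sums bounded in terms of $\rho$, on which every BC proof of a bound $z\ge z^*/\rho$ has size at least $\exp(n/(\ln n)^C)$.

**Remark 8.1.** The problems of Theorem 8.1 are obtained by random choices and are not explicit. For the sharp factor of Theorem 2.1 they need quasi-polynomially many columns. We do not know whether the same factor is forced when $n$ is polynomial in $m$.
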